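# Active Sequential Testing of Exponentially Many Displays: The Capacity of Adaptive Rereading of Binary Symbols

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $W$ locations holds one of two images. An observer who knows the response distributions takes conditionally independent noisy looks, one location at a time, and may return to any location. We determine, as $W\to\infty$, the largest exponential rate of a family of displays that can be identified in time $tW$. This is the capacity of a binary-input memoryless channel whose decoder chooses adaptively which symbols to reread. It is given by a one-dimensional recursion, for any finite set of sensing modes with positive costs, and it has an exponential strong converse. For a single mode of unit cost we prove three further results. Rereading is as efficient as reading fresh symbols exactly when $t$ is at most the reciprocal of the total variation distance between the two responses. In a weak-signal limit the capacity has an explicit form. Finally, suppose that both relative entropies are finite and the likelihood ratio of a look is almost surely different from one. Then, for every $t>1$, i.i.d. random codes fall strictly short of capacity under every policy, and so does every code under policies that never return to a location.**

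## I. Introduction

Sripati and Olson [1] showed human subjects displays built from two images and timed their search for the odd item. The reciprocal of the search time followed the $L_1$ distance between the firing rate vectors that the images evoke in macaque inferotemporal cortex. Vaidhiyan, Arun and Sundaresan [2], [3] asked what limit the neuronal responses place on the speed of such a task. Their observer attends to one of $W$ locations at a time, receives spike trains that depend only on the image there, and chooses the next location from what has been seen. This is an active sequential hypothesis testing (ASHT) problem in the sense of Chernoff [4]. They solved it for the $2W$ oddball displays, with $W$ fixed and the error probability tending to zero.

In that limit the delay is spent confirming a hypothesis that has already been found. Here we keep their observer and ask how fast it can *acquire* a display. Let the admissible displays form a family $\mathcal C\subseteq\{0,1\}^W$. How large can $\mathcal C$ be if its members are to be identified in time $tW$? The same question arises for a memory whose binary cells can be read repeatedly with independent noise. There $\mathcal C$ is the code, and the decoder decides which cell to read next.

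The natural design runs a sequential test at each location and leaves the residual errors to a random code. In general this is not optimal. In a well-chosen family, looks elsewhere keep revising the belief about a location that has already been inspected. When that belief moves back towards uncertainty, another look there is again informative. We find exactly how much can be gained in this way.

*a) Prior Work:* Naghshvar and Javidi [5] studied the information acquisition rate in ASHT. Their entropy bound limits the information per look to the Shannon capacity of a look. They attain it in a search problem where sets of locations can be inspected with size-independent noise. Exact results for a single target, such as [6] for Gaussian observations, concern families of rate zero.

Channels with a fixed number of reads per symbol are studied in [7], [8]. Requesting again the symbols that a decoder finds unreliable is the idea of reliability-based hybrid ARQ [9].

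The closest coding theorem is that of Permuter and Weissman [10], whose decoder buys side information through one action per source symbol. They asked whether adapting the actions during a single pass helps, and Choudhuri and Mitra [11] showed that it does not. We know of no earlier capacity theorem for repeated looks in an adaptively chosen order.

Our proofs borrow the following ideas. Concave envelopes of functions of a belief go back to [12], and are iterated for interactive source coding in [13]. That stopping one fixed signal can produce any spread of a two-state belief is a form of Skorokhod embedding; see [14]. Our code is a multistage Wyner–Ziv code [15], analysed by a finite version of the Poisson matching lemma [16]. The strong converse uses a change of measure as in [17].

*b) Our contribution:* For two images, known response laws, conditionally independent looks and finitely many sensing modes $k$ with costs $c_k>0$, we prove that the capacity is

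$$C(t)=\inf_{\lambda>0}\Big[\lambda t+\max_p U_\lambda(p)\Big].$$

Here $U_\lambda$ is the least nonnegative *concave* function on $[0,1]$ such that, for every belief $p$ and mode $k$,

$$U_\lambda(p)\ \ge\ (\text{information of a look})-\lambda c_k+E\,U_\lambda(\text{updated belief}).$$

The theorem gives, to first order in $W$, the least value of every moment of the delay over families of a given rate, at any fixed error probability. It also gives the exact trade-off between search time and the length of an advance cue about an i.i.d. display. Dropping the word "concave" gives the exact threshold of i.i.d. random families, with $p$ fixed at their density.

For one mode of unit cost we then determine when $C(t)$ is linear in $t$. For Poisson neurons and short looks, this gives the $L_1$ distance an operational meaning. Assuming also finite relative entropies, we evaluate $C$ in a weak-signal limit and determine when returning to a location is necessary.

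*c) Organization:* Section II sets up the problem, proves the lower bound and the matching achievability result, and then treats random families. Section III specializes to the visual search observer.

## II. The ASHT Problem

### A. Basic Notation

Logarithms are natural and $h$ is the binary entropy function. A *display* is a word $x\in\{0,1\}^W$, and its *weight* $|x|$ is its number of ones. The hypotheses are the members of a known family $\mathcal C$ of displays.

An action, or *look*, is a pair $(a,k)$ of a location $a\le W$ and a mode $k$ from a fixed finite set. It takes time $c_k>0$. It returns an observation with density $f^k_{x_a}$ with respect to a measure $\mu$, conditionally independently of the past. Put $c=\min_kc_k$.

A policy chooses looks on the basis of the past, possibly at random. It eventually stops and declares a decision $d$. The delay $\tau$ is the total time of its looks. We write $P_x$ and $E_x$ when the display is $x$.

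For a bounded measurable $u$ on $[0,1]$, let $\tilde u(y,z)=(y+z)\,u\big(y/(y+z)\big)$ with $\tilde u(0,0)=0$, and define

$$\mathsf T_ku(p)=\int\tilde u\big(pf_1^k,\,(1-p)f_0^k\big)\,d\mu. \tag{1}$$

This is the expected value of $u$ at the posterior after one look at a bit that equals 1 with probability $p$. By (1), $\mathsf T_k$ preserves continuity and convexity. By Jensen's inequality, $\mathsf T_ku\le u$ for concave $u$. The mutual information of a look and the Shannon capacity per unit time are

$$J_k=h-\mathsf T_kh,\qquad \Gamma=\max_{k,p}\,J_k(p)/c_k .$$

### B. Assumptions

(I) For some mode $k$, the laws $f_0^k$ and $f_1^k$ differ.

(II) $D(f_0^k\|f_1^k)$ and $D(f_1^k\|f_0^k)$ are finite for every $k$.

Assumption (I) is in force throughout. Assumption (II) is used only in Theorems 3.2 and 3.3.

### C. Performance Criterion

A sequence of families $\mathcal C_W$ has *rate $R$* if $|\mathcal C_W|\ge e^{RW}$ for all large $W$. It has *density $p$* if $|x|/W\to p$ uniformly over $x\in\mathcal C_W$. A policy has *deadline $b$* if $\tau\le b$ always. Average error and success probabilities refer to a uniformly distributed hypothesis. We write $\Delta(\alpha)$ for the set of policies with $P_x(d\ne x)\le\alpha$ for all $x\in\mathcal C$.

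*Definition 2.1:* For $\lambda>0$ let

$$\mathsf B_\lambda u=\max\Big\{0,\ \max_k\big[J_k-\lambda c_k+\mathsf T_ku\big]\Big\}.$$

Starting from $U^0_\lambda=V^0_\lambda=0$, put

$$U_\lambda^{n+1}=\operatorname{cav}\mathsf B_\lambda U_\lambda^n,\qquad V_\lambda^{n+1}=\mathsf B_\lambda V_\lambda^n, \tag{2}$$

where $\operatorname{cav}$ denotes the least concave majorant. Let $U_\lambda$ and $V_\lambda$ be the limits in $n$. For $t>0$ define

$$C(t,p)=\inf_{\lambda>0}[\lambda t+U_\lambda(p)],\qquad C(t)=\inf_{\lambda>0}[\lambda t+\max U_\lambda].$$

Define $C_0(t,p)$ and $C_0(t)$ in the same way from $V_\lambda$. Clearly $C_0(t,p)\le C_0(t)$.

*Lemma 2.2:*

1. The limits exist and are continuous, $U_\lambda$ is concave, and $0\le V_\lambda\le U_\lambda\le h$.
2. We have $U_\lambda\ge\mathsf B_\lambda U_\lambda$ and $V_\lambda=\mathsf B_\lambda V_\lambda$. If a bounded measurable $u$ satisfies $u\ge\mathsf B_\lambda u$, then $V_\lambda\le u$. If $u$ is also concave, then $U_\lambda\le u$.
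3. $U_\lambda(p)$ is convex and nonincreasing in $\lambda$. It vanishes for $\lambda\ge\Gamma$ and tends to $h(p)$ as $\lambda\downarrow0$.
4. $C(t)=\max_pC(t,p)\le\min\{\Gamma t,\log2\}$, and $C(t,p)>0$ for $0<p<1$. For $0<R<\log 2$ there is a unique $t_R$ with $C(t_R)=R$, and $C(t)-R$ has the sign of $t-t_R$.

*Proof:* The operators in (2) are monotone and $\mathsf B_\lambda h\le h$. Hence both sequences increase, and $0\le V^n_\lambda\le U^n_\lambda\le h$. The identity

$$\mathsf B_\lambda u-h=\max\big\{-h,\ \max_k[\mathsf T_k(u-h)-\lambda c_k]\big\}$$

shows by induction that $V_\lambda-h$ is convex. As $U_\lambda$ is concave, both limits are continuous on $(0,1)$. The bounds $0$ and $h$ give continuity at the endpoints. The same argument shows that each $U^n_\lambda$ is continuous.

Part 2 follows from monotone convergence and induction on $n$.

For part 3, each step of (2) takes a supremum of averages, so it preserves convexity and monotonicity in $\lambda$. If $\lambda\ge\Gamma$, then $\mathsf B_\lambda0=0$. Moreover $V^n_\lambda\ge h-\mathsf T_k^nh-\lambda nc_k$, and $\mathsf T_k^nh\to0$ for the mode in (I).

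The equality in part 4 is the minimax theorem [18] for a continuous function that is convex in $\lambda$ and concave in $p\in[0,1]$. The upper bounds follow by taking $\lambda=\Gamma$ and $\lambda\downarrow 0$. For every $\lambda_0>0$ we have $C(t,p)\ge\min\{\lambda_0t,U_{\lambda_0}(p)\}$. This gives positivity, and shows that $C(t)\to\log2$ as $t\to\infty$. Being concave and nondecreasing, $C$ is continuous, and it increases strictly while it is below $\log 2$. ∎

### D. Lower Bound

A look at one location changes the beliefs about all the others, in a way that depends on the family. Each such change is a martingale step, so on average it cannot raise a concave function. This is why one bound covers all families.

*Proposition 2.3:* For $\lambda,\gamma>0$ there is a constant $K(\lambda,\gamma)$, independent of $W$, with the following property. Suppose a policy with deadline $b$ has average success probability $e^{-\kappa}$ on $\mathcal C$. Then there is a $\bar p$ between $\min_{x\in\mathcal C}|x|/W$ and $\max_{x\in\mathcal C}|x|/W$ such that, for all $\lambda,\gamma>0$,

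$$\log|\mathcal C|\le(\lambda+\gamma)b+WU_\lambda(\bar p)+K(\lambda,\gamma)\,\kappa. \tag{3}$$

*Proof:* Fix the policy's randomness so that its success probability is at least $e^{-\kappa}$. Let $P$ be the joint law of a uniform $X\in\mathcal C$ and the observations $Y_1,\dots,Y_N$, where $N\le b/c$. Let $Q=P(\,\cdot\mid d=X)$, so that $D(Q\|P)\le\kappa$. All expectations and informations below are under $Q$.

Let $\mathcal F_n$ be the history after $n$ looks. If look $n$ is $(a,k)$, put

$$\kappa_n=E\Big[D\big(Q(Y_n\in\cdot\mid X,\mathcal F_{n-1})\,\big\|\,f^k_{X_a}\big)\,\Big|\,\mathcal F_{n-1}\Big].$$

The chain rule for relative entropy gives

$$H(X)\ge\log|\mathcal C|-\kappa,\qquad E\sum_{n\le N}\kappa_n\le\kappa. \tag{4}$$

Let $H_n$ be the entropy of $Q(X\in\cdot\mid\mathcal F_n)$, let $p_a(n)=Q(X_a=1\mid\mathcal F_n)$, and set

$$\Phi_n=H_n-\sum_aU_\lambda(p_a(n)),\qquad \bar p=\frac1W\sum_ap_a(0).$$

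Under $Q$ the final history determines $X$, so $\Phi_N=0$. By (4) and concavity,

$$\Phi_0\ge\log|\mathcal C|-\kappa-WU_\lambda(\bar p). \tag{5}$$

Now condition on $\mathcal F_{n-1}$. Let the next look be $(a,k)$ and write $p=p_a(n-1)$. Let $P'$ be the joint law of a Bernoulli($p$) bit and an ordinary mode-$k$ observation of it. Then

$$\kappa_n=I(X;Y_n\mid X_a)+D(Q_{X_a,Y_n}\|P'). \tag{6}$$

The expected fall in entropy is therefore

$$I(X_a;Y_n)+I(X;Y_n\mid X_a)\le h(p)-Eh(p_a(n))+\kappa_n.$$

For $a'\ne a$, Jensen's inequality gives $EU_\lambda(p_{a'}(n))\le U_\lambda(p_{a'}(n-1))$. With $g=h-U_\lambda$ we obtain

$$\Phi_{n-1}-E\Phi_n\le g(p)-Eg(p_a(n))+\kappa_n. \tag{7}$$

We compare $Eg(p_a(n))$ with $\mathsf T_kg(p)$. Choose a Lipschitz $g_0$ with $\|g-g_0\|_\infty\le\gamma c/4$. Then $\tilde g_0$ is Lipschitz in the $\ell_1$ norm, with constant $L=\|g_0\|_\infty+\operatorname{Lip}(g_0)$. By (6) and Pinsker's inequality, the densities of $Q_{X_a,Y_n}$ and $P'$ are within $\sqrt{2\kappa_n}$ in $L_1$. Writing both expectations in the form (1), we get

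$$|Eg(p_a(n))-\mathsf T_kg(p)|\le\frac{\gamma c}2+L\sqrt{2\kappa_n}\le\gamma c+\frac{L^2\kappa_n}{\gamma c}.$$

By Lemma 2.2, $g-\mathsf T_kg=J_k+\mathsf T_kU_\lambda-U_\lambda\le\lambda c_k$. Hence the right side of (7) is at most

$$(\lambda+\gamma)c_k+\big(1+L^2/(\gamma c)\big)\kappa_n.$$

Summing over the looks and using (4) and (5) gives (3) with $K=2+L^2/(\gamma c)$. ∎

### E. Achievability - A Policy That Rereads

The recursion for $U_\lambda$ lets the belief at a location be spread at no cost, in a way that depends on the noise observed there. A family of displays must be fixed before any noise is observed. We overcome this by giving every location the same kind of slow stream of weak hints. The observer simply waits until the belief drifts to a point where a look is worthwhile. The hints are then encoded in the family itself.

Consider first one bit $X\sim$ Bernoulli($p$), with $0<p<1$. The *hints* $Z_1,\dots,Z_\ell$ are bits that are conditionally independent given $X$. Each equals $X$ with probability $(1+\eta)/2$, where $0<\eta\le1/2$. A hint moves a belief $y$ by at most $2\eta y(1-y)/(1-\eta)\le\eta$.

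A *rule* operates in rounds $0,1,\dots,\ell$. Round $s\ge1$ begins with the arrival of $Z_s$. In each round the rule may make looks, chosen from everything seen so far and private randomness. Its total number of looks is bounded. Its *cost* is the expected time of its looks. Its *gain* is the expected sum, over its looks, of $J_k(y)$, where $k$ is the mode and $y$ is the belief just before the look.

*Lemma 2.4:* If $0<R<C(t,p)$, then for some $\eta$ and $\ell$ there is a rule with cost less than $t$ and gain greater than $R$. If $R<C_0(t,p)$, one can take $\ell=0$.

*Proof:* Fix $\lambda,\epsilon>0$. We first show that, for all small $\eta$ and then all large $\ell$, some rule satisfies

$$\text{gain}-\lambda\cdot\text{cost}\ge U_\lambda(p)-\epsilon. \tag{8}$$

Choose $n$ with $U^n_\lambda(p)>U_\lambda(p)-\epsilon/3$. For $1\le j\le n$ let $g_j=\mathsf B_\lambda U_\lambda^{j-1}$ and $F_j=\{U_\lambda^j=g_j\}$. The set $F_j$ is closed and contains $0$ and $1$. The function $U^j_\lambda=\operatorname{cav}g_j$ is affine on each component of its complement. Let $\omega$ be a common modulus of continuity of the functions $U_\lambda^j-g_j$.

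Allow infinitely many hints for the moment. Starting from $j=n$, and while $j\ge1$, proceed as follows.

- Wait through hints until the belief is within $\eta$ of $F_j$.
- If $g_j$ vanishes at this belief, make no further looks.
- Otherwise look once, in a mode attaining the maximum in $g_j$, and decrease $j$ by one.

Each wait ends almost surely, because the hints drive the belief to $0$ or $1$. The steps have size at most $\eta$, so during a wait the belief stays in one component of $F_j^c$. Hence $U^j_\lambda$ of the belief is a bounded martingale during the wait. At its end, $g_j\ge U_\lambda^j-\omega(\eta)$.

By induction on $j$, the expected sum of $J_k-\lambda c_k$ over the remaining looks, starting from any belief $y$, is at least $U^j_\lambda(y)-j\omega(\eta)$. Take $\eta$ so small that $n\omega(\eta)\le\epsilon/3$. Now cancel all looks after round $\ell$. By bounded convergence this loses at most $\epsilon/3$ for large $\ell$, which proves (8).

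Next choose $\epsilon$ with $R+3\epsilon<C(t,p)$. Put $\lambda_i=i\epsilon/t$ for $0\le i\le i_0$, where $i_0\epsilon\ge R+\epsilon$. One pair $(\eta,\ell)$ yields, for each $1\le i\le i_0$, a rule $i$ satisfying (8) at $\lambda_i$. Let rule $0$ never look. For $\lambda\in[\lambda_{i-1},\lambda_i]$,

$$\text{gain}_i+\lambda(t-\text{cost}_i)\ge U_{\lambda_i}(p)+\lambda_it-2\epsilon\ge R+\epsilon.$$

For $\lambda\ge\lambda_{i_0}$, rule $0$ also gives at least $R+\epsilon$. By linear programming duality, some mixture of these rules has cost at most $t$ and gain at least $R+\epsilon$. Mixing in a little more of rule $0$ finishes the proof.

Without hints, backward induction attains $V^n_\lambda(p)$. So (8) holds with $V_\lambda$ and $\ell=0$, and the same duality argument proves the last statement. ∎

Fix such a rule and put $Z_{\ell+1}=X$. Let $S_s$ be the rule's record, including its private randomness, at the end of round $s-1$. Put $\rho_s=I(X;Z_s\mid S_s)$. Each look lowers the expected entropy of $X$ by $J_k$ of the current belief, so

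$$h(p)=\text{gain}+\sum_{s=1}^{\ell+1}\rho_s. \tag{9}$$

Take $W$ independent copies of this experiment, written in boldface. Let $q_s(\cdot\mid\mathbf X)$ and $\hat q_s(\cdot\mid\mathbf S_s)$ be the conditional laws of $\mathbf Z_s$ given $\mathbf X$ and given $\mathbf S_s$. Since $Z_s$ and $S_s$ are conditionally independent given $X$, the law of large numbers gives

$$\frac1W\log\frac{q_s(\mathbf Z_s\mid\mathbf X)}{\hat q_s(\mathbf Z_s\mid\mathbf S_s)}\to\rho_s\quad\text{in probability}. \tag{10}$$

We now replace the hints by a *cue*, that is, a function of the display told to the observer in advance. Fix $\gamma>0$ and let $M_s=\lceil e^{W(\rho_s+\gamma)}\rceil$. For each $s\le\ell+1$ draw a table of independent unit exponentials $\xi_s(z,i)$, indexed by $z\in\{0,1\}^W$ and $i\le M_s$. Generate the hints and the cue $(G_1,\dots,G_{\ell+1})$ by

$$(\mathbf Z_s,G_s)=\arg\min_{(z,i)}\ \xi_s(z,i)/q_s(z\mid\mathbf X), \tag{11}$$

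where division by zero gives $\infty$. The observer knows the tables and the cue.

**Policy *Reread*:**

- Run round $0$ of the rule at every location.
- For $s=1,\dots,\ell+1$, compute from the current records
$$\hat{\mathbf Z}_s=\arg\min_z\ \xi_s(z,G_s)/\hat q_s(z\mid\mathbf S_s).$$
If $s\le\ell$, run round $s$ at every location, with $\hat{\mathbf Z}_s$ as the hints.
- Declare $\hat{\mathbf Z}_{\ell+1}$. If at any point the next look would pass time $tW$, stop and declare arbitrarily.

*Proposition 2.5:* Let $\mathbf X$ have i.i.d. Bernoulli($p$) entries and let $\rho>h(p)-C(t,p)$. Then there are cues with at most $e^{\rho W}$ values, and policies with deadline $tW$, that recover $\mathbf X$ with probability tending to one.

*Proof:* By Lemma 2.4 and (9), we can choose the rule and $\gamma$ so that the cost is less than $t$ and $\prod_sM_s\le e^{\rho W}$ for large $W$.

Consider the ideal run, in which the rule is fed the true hints (11). Given $\mathbf X$, these are independent with laws $q_s(\cdot\mid\mathbf X)$. The ideal run therefore consists of $W$ independent copies of the one-bit experiment. By the law of large numbers it meets the deadline with probability tending to one. The actual run agrees with it up to the first wrong $\hat{\mathbf Z}_s$. So it suffices to bound the probability of a wrong guess in the ideal run.

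The pair $(\mathbf X,\mathbf S_s)$ is independent of table $s$. Condition on it, and abbreviate the two laws to $q$ and $\hat q$. The minimum $\zeta$ in (11) is exponential with mean $1/M_s$ and is independent of the minimizer. Given both, the winning entry equals $\zeta q(\mathbf Z_s)$. Each other entry $\xi_s(z,G_s)$ is $\zeta q(z)$ plus a unit exponential.

A word $z\ne\mathbf Z_s$ can be guessed only if

$$\xi_s(z,G_s)\le\zeta\, q(\mathbf Z_s)\,\hat q(z)/\hat q(\mathbf Z_s).$$

The probability of this event is at most its right side. Summing over $z$ and averaging over $\zeta$ gives

$$P(\hat{\mathbf Z}_s\ne\mathbf Z_s\mid\mathbf X,\mathbf S_s,\mathbf Z_s)\le\min\Big\{1,\ \frac{q(\mathbf Z_s)}{M_s\,\hat q(\mathbf Z_s)}\Big\}.$$

By (10) the expectation of this bound tends to zero. Since $\ell$ is fixed, so does the total error probability. Finally, fix tables for which the error is at most its average. The cue is then a function of $\mathbf X$. ∎

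*Theorem 2.6:* Assume (I). Let $t>0$, $R>0$ and $0<p<1$.

1. If $R<C(t,p)$, there are families of rate $R$ and density $p$, and policies with deadline $tW$, such that $\max_xP_x(d\ne x)\to0$.
2. If $R>C(t,p)$, then for all families of rate $R$ and density $p$, and all policies with deadline $tW$, the average success probability decays exponentially in $W$.
3. With no restriction on the density, both statements hold with $C(t)$ in place of $C(t,p)$.
4. Let the display be i.i.d. Bernoulli($p$), and allow a cue with at most $e^{\rho W}$ values. The best probability of recovering the display by time $tW$ tends to one if $\rho>h(p)-C(t,p)$, and to zero if $\rho<h(p)-C(t,p)$.

*Proof:* Suppose the success probability does not decay exponentially. Then along a subsequence, in Proposition 2.3, $\kappa=o(W)$ and $\bar p$ converges to some $p'$. By (3), $R\le(\lambda+\gamma)t+U_\lambda(p')$ for all $\lambda,\gamma>0$. Thus $R\le C(t,p')\le C(t)$. Under the density restriction, $p'=p$. This proves part 2 and the converse in part 3.

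Now take an i.i.d. display, a cue with at most $e^{\rho W}$ values, and $R<h(p)-\rho$. Divide the words with $\big||x|-pW\big|\le W^{2/3}$ into classes according to their cue and weight. Conditioned on a class, the display is uniform on it. There are at most $(W+1)e^{\rho W}$ classes, and each of their words has probability $e^{-Wh(p)+o(W)}$. Therefore

$$P\big(\mathbf X\text{ lies in a class with at least }2e^{RW}\text{ members}\big)\to1. \tag{12}$$

For part 1, choose $\rho$ strictly between $h(p)-C(t,p)$ and $h(p)-R$, and use the cue of Proposition 2.5. By (12), some large class has vanishing average error. The cue is constant on this class, so it can be built into the policy. Keep the half of the class with the smallest error probabilities. Their maximum is at most twice the average. Choosing $p$ to maximize $C(t,p)$ completes part 3.

The first half of part 4 is Proposition 2.5. For the second, choose $R$ strictly between $C(t,p)$ and $h(p)-\rho$. Apply part 2 to the large class with the highest success probability, and use (12). ∎

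*Corollary 2.7:* Assume (I). Let $0<R<\log2$, $0<\alpha<1$ and $m>0$. Then

$$\lim_{W\to\infty}\ \inf_{|\mathcal C|\ge e^{RW}}\ \inf_{\pi\in\Delta(\alpha)}\ \max_{x\in\mathcal C}E_x\big[(\tau/W)^m\big]=(1-\alpha)\,t_R^{\,m}.$$

*Proof:* Let $t<t_R$ and truncate any policy in $\Delta(\alpha)$ at time $tW$. By Theorem 2.6, its average success probability then tends to zero. So the original policy has $\tau>tW$ with average probability at least $1-\alpha-o(1)$.

Conversely, let $t>t_R$ and $\alpha'<\alpha$. Stop at once with probability $\alpha'$, and otherwise use the policy of Theorem 2.6. For large $W$ this policy lies in $\Delta(\alpha)$. Let $t\to t_R$ and $\alpha'\to\alpha$. ∎

### F. Random Families and Policies That Never Return

*Theorem 2.8:* Assume (I). Let $t>0$, $R>0$ and $0<p<1$.

1. Let the hypotheses be $M=\lceil e^{RW}\rceil$ independently drawn displays $x^1,\dots,x^M$ with i.i.d. Bernoulli($p$) entries. The policy knows them and must find the index of the true one by time $tW$. The best average success probability tends in probability to one if $R<C_0(t,p)$, and to zero if $R>C_0(t,p)$.
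2. Suppose that families of rate $R$ are identified with vanishing average error by policies with deadline $tW$ that never return to a location they have left. Then $R\le C_0(t)$.

*Proof:* Let $R<C_0(t,p)$. Apply the hint-free rule of Lemma 2.4 at every location. This creates a memoryless channel whose mutual information is the gain, which exceeds $R$. Shannon's random coding theorem shows that the error, averaged over families, tends to zero. By the law of large numbers, so does the probability of missing the deadline. Markov's inequality gives convergence in probability.

Now let $R>C_0(t,p)$. Choose $\lambda,\gamma>0$ with $\lambda t+V_\lambda(p)<R-2\gamma$, and put $L=e^{(R-\gamma)W}$. Let $\nu$ be the i.i.d. Bernoulli($p$) law. For any product law $\sigma$ on $\{0,1\}^W$ put $g_\sigma(x)=\min\{\sigma(x)/\nu(x),L\}$. We claim that, with probability tending to one,

$$\frac1M\sum_ig_\sigma(x^i)\ge\sum_x\nu(x)g_\sigma(x)-o(1)\quad\text{uniformly in }\sigma. \tag{13}$$

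Indeed, $g_\sigma$ is nonnegative with second moment at most $L$ under $\nu$. By Chernoff's bound, a shortfall of $1/W$ has probability at most $\exp(-M/(2LW^2))$, which is doubly exponentially small. Take a union bound over the $e^{O(W^3)}$ product laws whose marginals lie on a grid of mesh $e^{-W^2}$. Rounding to this grid changes $g_\sigma$ uniformly by $o(1)$, and (13) follows.

Fix a family satisfying (13) and a policy, which we may take to be deterministic. Run the policy on a display $X\sim\nu$. The final posterior $\sigma$ is then a product law, and $\sigma(x)/\nu(x)$ is the density of the history under $P_x$ relative to this run. So the average error on the family is

$$E_\nu\Big[\frac1M\sum_{i\ne d}\frac{\sigma(x^i)}{\nu(x^i)}\Big]\ \ge\ P_\nu\Big(\frac{\sigma(X)}{\nu(X)}\le L\Big)-\frac LM-o(1). \tag{14}$$

Under $P_\nu$ a look changes only one posterior marginal $p_a$. Hence $\sum_a(V_\lambda-h)(p_a)$, minus $\lambda$ times the elapsed time, is a supermartingale with bounded increments and $O(W)$ steps. By Azuma's inequality and $V_\lambda\ge0$, at the end

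$$\sum_a[h(p)-h(p_a)]\le W[\lambda t+V_\lambda(p)]+o_P(W).$$

Given the history, $\log\sigma(X)$ is a sum of independent terms of bounded variance, with mean $-\sum_ah(p_a)$. Also $-\log\nu(X)=Wh(p)+o_P(W)$. Thus

$$\log\frac{\sigma(X)}{\nu(X)}\le(R-2\gamma)W+o_P(W)$$

uniformly over policies, and the right side of (14) tends to one.

For part 2, take $X$ uniform on the family and condition on the history at the start of a visit to location $a$. The observations of this visit depend on $X$ only through $X_a$, and the visit is a hint-free rule. Its information about $X$, minus $\lambda$ times its expected duration, is therefore at most $\max V_\lambda$. There are at most $W$ visits, so the total information is at most $W(\lambda t+\max V_\lambda)$. Fano's inequality completes the proof. ∎

## III. An Application to Visual Search

The observer of [2] has a single mode, a fixation lasting one slot. From now on we drop the index $k$ and take $c=1$, so that $t$ is the number of looks per location. The densities $f_0\ne f_1$ remain arbitrary. Since $J$ is strictly concave, it attains its maximum $\Gamma$ at a unique $p^*\in(0,1)$.

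The bound $C(t)\le\Gamma t$ is what the observer would achieve if every look fell on a fresh location. Rereading attains it over a whole interval.

*Theorem 3.1:* Let $\delta=\frac12\int|f_1-f_0|\,d\mu$. For a single mode of unit cost, $C(t)=\Gamma t$ if and only if $t\le1/\delta$.

*Proof:* Let $w(p)=\min\{p/p^*,(1-p)/(1-p^*)\}$. By (1),

$$\mathsf Tw(p^*)=\int\min\{f_0,f_1\}\,d\mu=1-\delta.$$

Concavity gives $U_\lambda\ge U_\lambda(p^*)w$, and therefore

$$U_\lambda(p^*)\ge\Gamma-\lambda+(1-\delta)U_\lambda(p^*).$$

Thus $U_\lambda(p^*)\ge(\Gamma-\lambda)^+/\delta$, and $C(t)\ge\Gamma t$ for $t\le1/\delta$.

If $t>1/\delta$, choose $0<\delta'<\delta$ with $t>1/\delta'$. The function $w-\mathsf Tw$ is continuous and nonnegative, and it exceeds $\delta'$ on a neighbourhood of $p^*$. For $\lambda<\Gamma$ close to $\Gamma$, we have $J\le\lambda$ outside that neighbourhood. So the concave function $u=(\Gamma-\lambda)w/\delta'$ satisfies $u\ge\mathsf B_\lambda u$. Lemma 2.2 gives $C(t)\le\lambda t+(\Gamma-\lambda)/\delta'<\Gamma t$. ∎

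For a binary symmetric channel with crossover probability $0.4$, for example, five looks per location yield exactly five times the Shannon capacity.

We next consider similar images. For $0<R<\log2$ define the increasing function

$$\phi(R)=\log\frac{e^R}{2-e^R}+2-2e^{-R}. \tag{15}$$

*Theorem 3.2:* Consider a single mode of unit cost, and assume (II).

1. With $D_{\max}=\max\{D(f_0\|f_1),D(f_1\|f_0)\}$, we have $C(t)\le\phi^{-1}(D_{\max}t)<\log2$.
2. Let $\Lambda=f_1/f_0$, and let $E_0$ denote expectation under $f_0$. Along any sequence of pairs with $E_0|\Lambda-1|^3/E_0(\Lambda-1)^2\to0$, and for each fixed $R\in(0,\log 2)$,
$$D(f_1\|f_0)\,t_R\to\phi(R).$$

*Proof:* Write $v=p(1-p)$. For $\theta>0$, let $u_\theta$ solve

$$u_\theta''=-(v-\theta)^+/v^2,\qquad u_\theta(0)=u_\theta(1)=0.$$

It is concave and symmetric about $1/2$, and it vanishes for $\theta\ge1/4$. For $\theta=y(1-y)$ with $y\le1/2$,

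$$\max u_\theta=\int_y^{1/2}p\,\frac{v-\theta}{v^2}\,dp=\log\big(2(1-y)\big)-\theta\Big[\log\frac{1-y}y+2-\frac1{1-y}\Big].$$

The derivative of $\max u_\theta$ in $\theta$ is minus the bracket, and the bracket equals $\phi(\log(2(1-y)))$. Consequently, for $s>0$,

$$\min_\theta\,[\theta s+\max u_\theta]=\phi^{-1}(s). \tag{16}$$

For part 1, let $\psi(p)=(2p-1)\log\frac p{1-p}$. Then $\psi''=1/v^2$. A look adds $\log\Lambda$ to the log-odds, so on $(0,1)$

$$\mathsf T\psi-\psi=pD(f_1\|f_0)+(1-p)D(f_0\|f_1)\le D_{\max}.$$

The function $h-u_\theta+\theta\psi$ has second derivative $(\theta-v)^+/v^2\ge0$. Jensen's inequality therefore gives $J+\mathsf Tu_\theta-u_\theta\le\theta D_{\max}$. By Lemma 2.2, $U_{\theta D_{\max}}\le u_\theta$, and (16) proves part 1.

For part 2, write $\Xi=\Lambda-1$ and $D=D(f_1\|f_0)$. Let $\chi(z)=(1+z)\log(1+z)-z$, which equals $z^2/2+O(|z|^3)$ on $[-1,\infty)$. Then

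$$D=E_0\chi(\Xi)\sim\tfrac12E_0\Xi^2,\qquad J(p)=E_0[p\chi(\Xi)-\chi(p\Xi)]=Dv+o(D).$$

A look moves the belief by $v\Xi/(1+p\Xi)$, and the observation has density $(1+p\Xi)f_0$. The move has mean zero, and $u_\theta''$ is bounded and Lipschitz. Subtract the linear term of $u_\theta$ at $p$ and apply Taylor's formula on $\{|\Xi|\le1/2\}$. The complement contributes $O(E_0|\Xi|^3)$. We obtain $\mathsf Tu_\theta-u_\theta=Dv^2u_\theta''+o(D)$, and hence

$$J+\mathsf Tu_\theta-u_\theta=D\min\{v,\theta\}+o(D)\quad\text{uniformly in }p. \tag{17}$$

If $\theta'>\theta$, then (17) and Lemma 2.2 give $U_{D\theta'}\le u_\theta$ far enough along the sequence.

If $\theta'<\theta<1/4$, suppose that $U_{D\theta'}-u_\theta$ has a negative minimum. On each of the two intervals where $v\le\theta$, this difference is concave and vanishes at the outer endpoint. So the minimum is attained at a point with $v\ge\theta$. There, far enough along the sequence, (17) gives

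$$U_{D\theta'}-u_\theta\ge(J-D\theta'+\mathsf Tu_\theta-u_\theta)+\mathsf T(U_{D\theta'}-u_\theta)>\mathsf T(U_{D\theta'}-u_\theta).$$

This is impossible at a minimum. Hence eventually $U_{D\theta'}\ge u_\theta$.

It follows that $\max U_{D\theta}\to\max u_\theta$ for each $\theta>0$. These functions of $\theta$ are monotone with values in $[0,\log2]$, and their limit decreases continuously from $\log2$ to $0$. The convergence is therefore uniform. By (16), $C(s/D)\to\phi^{-1}(s)$ for each $s>0$, which proves part 2. ∎

For comparison, in the diffusion model Wald's symmetric test [19] with error probability $y$ has mean duration $(1-2y)\log((1-y)/y)/D$ and supports the rate $\log2-h(y)$. At $0.9$ bit per location it takes about $4.22/D$, whereas (15) gives about $3.56/D$. The next theorem shows that such a gap is the general rule.

*Theorem 3.3:* Consider a single mode of unit cost, and assume (II). Let $\beta=\int_{\{f_0=f_1\}}f_0\,d\mu$. Then $C_0(t)<C(t)$ if and only if $t>1/(1-\beta)$. For such $t$, neither i.i.d. random families nor policies that never return attain the capacity.

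*Proof:* With probability $\beta$ a look leaves the belief unchanged. So $V_\lambda(p^*)\ge\Gamma-\lambda+\beta V_\lambda(p^*)$. For $t\le1/(1-\beta)$ this gives $C_0(t)=\Gamma t=C(t)$.

Let $t>1/(1-\beta)$, and choose $\beta'\in(\beta,1)$ with $t>1/(1-\beta')$. As $\epsilon\downarrow0$, the probability of $\{|\log\Lambda|<\epsilon\}$ tends to $\beta$ under both densities. So $p^*$ has a neighbourhood $O$ such that a look from any belief in $O$ leads back into $O$ with probability at most $\beta'$.

Put $A=(\Gamma-\lambda)/(1-\beta')$. For $\lambda<\Gamma$ close to $\Gamma$, we have $J-\lambda+A\le0$ outside $O$. Hence $u=A\mathbf 1_O$ satisfies $u\ge\mathsf B_\lambda u$, and

$$C_0(t)\le\lambda t+A<\Gamma t. \tag{18}$$

Next fix any $\lambda\in(0,\Gamma)$ and $p\in(0,1)$. Look repeatedly at one bit, producing beliefs $p_0=p,p_1,\dots$, until the first time $N$ with $V_\lambda(p_N)=0$. Before that time $V_\lambda=J-\lambda+\mathsf TV_\lambda$. So $(V_\lambda-h)(p_n)-\lambda n$ is a martingale up to $N$, which gives $EN\le(\log2)/\lambda$. Likewise $(U_\lambda-V_\lambda)(p_n)$ is a bounded supermartingale up to $N$. Therefore

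$$U_\lambda(p)-V_\lambda(p)\ge EU_\lambda(p_N)>0.$$

The last inequality holds because $p_N\in(0,1)$ by (II), and the nonzero concave function $U_\lambda\ge0$ is positive on $(0,1)$. By continuity, $\max V_\lambda<\max U_\lambda$.

Since $C(t)<\log2$ by Theorem 3.2, part 3 of Lemma 2.2 shows that the infimum defining $C(t)$ is attained at some $\lambda\in(0,\Gamma]$. If $\lambda<\Gamma$, the last paragraph gives $C_0(t)<C(t)$. If $\lambda=\Gamma$, then $C(t)=\Gamma t$ and (18) gives the same conclusion. The final statement follows from Theorem 2.8. ∎

*d) Poisson Neurons:* As in [2], let a look return independent Poisson spike trains over a slot of length $T$. Let the two images have distinct rate vectors $\mathbf r_0,\mathbf r_1$ with positive entries, so that (II) holds. The probability of two or more spikes is $O(T^2)$. Comparing the outcomes with no spike and with one spike gives

$$2\delta=T\Big(\|\mathbf r_1-\mathbf r_0\|_1+\big|\,\|\mathbf r_1\|_1-\|\mathbf r_0\|_1\big|\Big)+O(T^2).$$

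By Theorem 3.1, the longest viewing time per location over which information can be acquired at the full Shannon rate is $T/\delta$. As $T\to0$,

$$\frac T\delta\ \to\ \frac{2}{\|\mathbf r_1-\mathbf r_0\|_1+\big|\,\|\mathbf r_1\|_1-\|\mathbf r_0\|_1\big|}.$$

This limit lies between one and two times the reciprocal $L_1$ distance. It equals $2/\|\mathbf r_1-\mathbf r_0\|_1$ when the images evoke the same total activity. This is a statement about optimal families of displays, and we do not claim that it explains the oddball reaction times of [1].

Now fix $T$ and $\mathbf r_0$, and let $\mathbf r_1\to\mathbf r_0$. Then $E_0(\Lambda-1)^2$ is of order $\|\mathbf r_1-\mathbf r_0\|_1^2$, while $E_0|\Lambda-1|^3=O(\|\mathbf r_1-\mathbf r_0\|_1^3)$. By Theorem 3.2, the least viewing time per location at rate $R$ is asymptotic to

$$\frac{\phi(R)}{\sum_j\big[r_0(j)-r_1(j)+r_1(j)\log\big(r_1(j)/r_0(j)\big)\big]}.$$

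In this limit the delay factors into a term that depends only on the task and a term that depends only on the neurons.

The restriction to two images is essential to Lemma 2.4. The belief lies on a line, so a fixed stream of weak hints cannot pass around the points at which a look is due. We do not determine the capacity for three or more images.
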